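\documentclass[11pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb, enumerate, bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}
\title[Cross-validating $k$-NN in near-linear time]{Cross-validating every $k$ in $k$-nearest neighbor regression in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leave-one-out cross-validation (LOOCV) selects a nearly optimal $k$ for $k$-nearest neighbor regression on any design, but its scores involve all $n^2$ neighbor ranks. We ask how much computation this optimality really requires. The main result is that in any fixed dimension, for arbitrary distinct design points and bounded responses, all $n-1$ scores can be computed to accuracy $\delta$ in time $n+\delta^{-2}$, up to logarithmic factors. Azadkia's guarantee for LOOCV is therefore attainable in near-linear time. A variant attains a sharp oracle inequality in time $n^{2-1/(d+2)}$. In contrast, minimizing the score to accuracy $n^{-2}$ is as hard as 3SUM, even on the line.
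\end{abstract}
\maketitle

\section{Introduction}
Nearest neighbor averaging is one of the oldest methods of non-parametric regression \cite{s77, gkkw02}. Given data $(\bx_i,y_i)\in\rr^d\times\rr$, $1\le i\le n$, let $N_k(i)$ index the $k$ points closest to $\bx_i$, other than $\bx_i$ itself. The leave-one-out $k$-nearest neighbor ($k$-NN) fit and its cross-validation (LOOCV) score are
\begin{equation}\label{fdef}
\hat m_k(i) := \frac1k\sum_{j\in N_k(i)}y_j,\qquad f(k):=\frac1n\sum_{i=1}^n\bigl(y_i-\hat m_k(i)\bigr)^2 .
\end{equation}

The statistical case for choosing $k$ by minimizing $f$ is strong. Li proved consistency \cite{Li84} and, under conditions, asymptotic optimality \cite{Li87}. Arlot and Bach \cite{ab09} obtained an oracle inequality with remainder of order $\log n/n$ for a related penalized criterion. Azadkia \cite{a19} showed that for any deterministic design, with no smoothness assumption, the minimizer of $f$ over $1\le k\le n-1$ has mean squared error within $O(\sqrt{\log n/n})$ of that of the best $k$.

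The procedure is described in \cite{a19} as quick, but the direct way to carry it out sorts all pairwise distances. Even one score takes time of order $nk$ when it is computed from neighbor lists \cite{ck95}. Scoring only a random subset of the points does not help, since accuracy $n^{-1/2}$ then requires a constant fraction of them.

Several authors have sought savings. Kanagawa \cite{k24} reduces $f(k)$ to a single $(k+1)$-NN fit, which still has to be computed. Averyanov and Celisse \cite{ac20} replace LOOCV by a stopping rule that examines only some values of $k$; it starts from $k=n$ and also takes at least quadratic time. Blum and Hu \cite{bh18} find an approximately best $k$ from few labels, but they count label queries rather than operations. Approximate proximity search \cite{hk11} estimates the distance to the $k$-th neighbor, which for a general design says little about which points are neighbors. We know of no subquadratic method with the guarantee of \cite{a19}.

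In this paper we show that near-linear time is enough. One can approximate the entire curve $f$, to within its statistical error, in far less time than it takes to list the neighbors for a single large $k$. The tool is the cone argument of Stone \cite{s77}, which \cite{a19} uses to bound a matrix norm. In the form given by Rahmati, Abam, King and Whitesides \cite{rakw14}, it places the $k$-NN graph inside a graph with $O(nk)$ edges. We sample from that graph without ever building it. The samples are stratified as in \cite{m92, mp18}, and their bias is removed by randomized multilevel Monte Carlo \cite{g08, mc11, rg15}.

\section{Main results}\label{main}
Let $n\ge3$ and let $\bx_1,\ldots,\bx_n$ be distinct points of $\rr^d$. The \emph{order of $i$} lists the indices $j\ne i$ by increasing Euclidean distance $\|\bx_j-\bx_i\|$, with ties going to the smaller index. (To break ties at random, permute the indices first.) The set $N_k(i)$ consists of the first $k$ indices in this order. Let $R:=\max_i y_i-\min_i y_i$.

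Arithmetic operations, comparisons and uniform random draws cost one unit of time each. The dimension is fixed, and $\tO(T)$ stands for a quantity bounded by $\gamma T(\log n)^{\gamma}$, where $\gamma$ depends only on $d$ and, where it appears, on $\eta$. In our first theorem the data are arbitrary and only the algorithm is random.

\begin{theorem}\label{curve}
There is a randomized algorithm that, given the data and $\delta\in(0,1]$, returns numbers $\hat f(1),\ldots,\hat f(n-1)$ such that
\begin{equation}\label{uniform}
\pp\Bigl(\max_{1\le k\le n-1}|\hat f(k)-f(k)|\le \delta R^2\Bigr)\ge 1-\frac1n ,
\end{equation}
in expected time
\begin{equation}\label{time1}
\tO(n+\delta^{-2}).
\end{equation}
Suppose further that the design has no distance ties, or that it has integer coordinates. Then for any fixed $\eta>0$, \eqref{uniform} can be achieved in expected time
\begin{equation}\label{time2}
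\tO\bigl(n^{1+\eta}+n^{1/(d+2)}\delta^{-2(d+1)/(d+2)}\bigr).
\end{equation}
\end{theorem}

The extra condition serves only to encode the tie-breaking rule. The integers may be of any size, so it covers all data recorded to finitely many decimals.

Now adopt the model of \cite{a19}. Let $y_i=m(\bx_i)+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and $\ee\exp(\epsilon_i^2/K)\le2$. Put
\[
\MSE(k):=\frac1n\sum_{i=1}^n\ee\bigl(m(\bx_i)-\hat m_k(i)\bigr)^2 .
\]
Let $k^*$ minimize $\MSE$ and let $\hat k$ minimize $\hat f$, both over $1\le k\le n-1$.

\begin{theorem}\label{oracle}
Suppose that $|m|\le L$. There is a constant $C$ depending only on $d$, $K$, $\sigma$ and $L$ such that, with probability at least $1-3/n$,
\[
\MSE(\hat k)-\MSE(k^*)\le C\biggl(\sqrt{\frac{\MSE(k^*)\log n}{n}}+\frac{\log n}{n}+\delta\log n\biggr).
\]
\end{theorem}

Two values of $\delta$ are of special interest, and neither depends on any unknown quantity. With $\delta=n^{-1/2}(\log n)^{-2}$, the running time \eqref{time1} is $\tO(n)$. Since $\MSE(k^*)\le 4L^2+\sigma^2$, we get
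\[
\MSE(\hat k)-\MSE(k^*)=O\biggl(\sqrt{\frac{\log n}{n}}\biggr),
\]
which is the bound proved in \cite{a19} for exact LOOCV. Moreover, the ratio $\MSE(\hat k)/\MSE(k^*)$ tends to $1$ in probability whenever $\MSE(k^*)$ is at least of order $n^{-1/2}$. This includes the Lipschitz rate $n^{-2/(d+2)}$ for every $d\ge2$.

With $\delta=1/n$ and $\eta=1/2$, the running time \eqref{time2} is $\tO(n^{2-1/(d+2)})$, and the last term in Theorem~\ref{oracle} merges with the one before it. This is an oracle inequality of the same sharp form as in \cite{ab09}, obtained in subquadratic time. The ratio now tends to $1$ whenever $n\MSE(k^*)/\log n\to\infty$.

The hidden factors grow quickly with $d$, and we make no claim about practical speed. We do not know whether the sharp inequality can also be reached in near-linear time. There is, however, an obstacle to much finer accuracy. The 3SUM problem \cite{go95} asks, for three $N$-element sets $P_1,P_2,P_3\subset\{1,\ldots,U\}$, whether $a+b=c$ for some $(a,b,c)\in P_1\times P_2\times P_3$.

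\begin{theorem}\label{hard}
From an instance of \textup{3SUM} one can construct, in time $O(N\log N)$, a data set with $d=1$, $n=O(N)$, integer design points of size $O(U+N)$ and responses in $\{-1,0,1\}$, with the following property. Given any $k$ with $f(k)\le\min f+n^{-2}$, the instance can be decided in time $O(N\log N)$.
\end{theorem}

Thus the exact LOOCV choice cannot be found in near-linear time unless 3SUM can be solved in near-linear time as well.

\section{Proofs}\label{proofs}
We write $\gamma_d$ for constants that depend only on $d$ (and $\eta$), not necessarily the same at each occurrence.

We begin with Theorem~\ref{curve}. If $R=0$, then $f$ vanishes. Otherwise, since $f$ is invariant under shifts of the responses and quadratic under scaling, we may assume that $y_i\in[0,1]$ and $R=1$. The two time bounds are proved together. Put $\theta=0$ for \eqref{time1} and $\theta=1/(d+1)$ for \eqref{time2}. By \emph{preprocessing} we mean a computation that takes time $\tO(n)$ in the first case and $\tO(n^{1+\eta})$ in the second.

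Fix a power of two $q\le n-1$ (possibly $q=1$), and let
\[
I:=\{k: q\le k<\min(2q,n)\}.
\]
There are $O(\log n)$ such ranges, and we treat each one separately. The theorem rests on the following lemma.

\begin{lemma}\label{unbiased}
After preprocessing, for any power of two $s$ one can generate, in expected time $\tO(ns)$, a random vector $(F(k))_{k\in I}$ such that for every $k\in I$,
\[
\ee F(k)=f(k),\qquad \Var F(k)=\tO\bigl(n^{-1}s^{-1-\theta}\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{curve}]
Take the smallest $s$ for which the variance bound is at most $\delta^2/4$. Then
\[
ns=\tO\bigl(n+n(n\delta^2)^{-1/(1+\theta)}\bigr),
\]
and Chebyshev's inequality gives $\pp(|F(k)-f(k)|>\delta)\le1/4$. Let $J$ be the least odd integer exceeding $16\log n$. Generate $J$ independent copies of $F$, and let $\hat f(k)$ be the median of their values at $k$. By Hoeffding's inequality,
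\[
\pp(|\hat f(k)-f(k)|>\delta)\le e^{-J/8}\le n^{-2}.
\]
A union bound over $k$ gives \eqref{uniform}. The expected time, beyond preprocessing, is $\tO(ns)$. Substituting the two values of $\theta$ gives \eqref{time1} and \eqref{time2}.
\end{proof}

To prove Lemma~\ref{unbiased} we need two more lemmas, whose proofs are postponed. The first encloses each neighborhood in a set that has a short description and, on average, is not much larger.

\begin{lemma}\label{cover}
In time $\tO(n)$ one can list a family $\cV$ of subsets of $\{1,\ldots,n\}$, of total size $\tO(n)$, and find for each $i$ a subfamily $\cV(i)$ of at most $\Lambda=\tO(1)$ disjoint sets, whose union $S(i)$ has the following properties.
\begin{enumerate}[\upshape (i)]
\item $i\notin S(i)$, and $N_k(i)\subset S(i)$ for all $k\in I$.
\item Each index $j$ belongs to $S(i)$ for at most $\gamma_d q$ values of $i$.
\end{enumerate}
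\end{lemma}

Write $n_i:=|S(i)|$. By (ii),
\begin{equation}\label{avg}
\sum_{i=1}^n n_i\le\gamma_d qn .
\end{equation}
The second lemma approximates the fit at $i$, for all $k\in I$ at once, by looking at about one point in every $g$ from $S(i)$.

\begin{lemma}\label{rough}
After preprocessing, for each $i$ and each power of two $g\le q$ one can generate, in time $\tO(n_i/g+1)$, the list of steps of a random step function $k\mapsto M_g(i,k)\in[0,1]$ on $I$. These functions satisfy $M_1(i,k)=\hat m_k(i)$ and, for every $k\in I$,
\[
e_g(k):=\frac1n\sum_{i=1}^n\ee\bigl(M_g(i,k)-\hat m_k(i)\bigr)^2=\tO\bigl((g/q)^{1+\theta}\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{unbiased}]
Let $h:=\max(1,q/s)$, and let $g$ run over powers of two. Put $Z_g(i,k):=(y_i-M_g(i,k))^2$, and let $Z_g'(i,\cdot)$ be a copy of $Z_g(i,\cdot)$. For $g<h$, let $\xi_{i,g}$ be Bernoulli with mean $g/h$. Take all these random functions and variables to be independent, and define
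\begin{equation}\label{Fdef}
F(k):=\frac1n\sum_{i=1}^n\biggl[Z_h(i,k)+\sum_{g<h}\frac hg\,\xi_{i,g}\bigl(Z_g(i,k)-Z'_{2g}(i,k)\bigr)\biggr].
\end{equation}
The expectation of the bracket telescopes to $Z_1(i,k)=(y_i-\hat m_k(i))^2$. Hence $\ee F(k)=f(k)$.

If $h=1$, then $F=f$. Otherwise $h/q=1/s$. Since the responses and fits lie in $[0,1]$,
\[
|Z_g(i,k)-Z_1(i,k)|\le2|M_g(i,k)-\hat m_k(i)|.
\]
The terms of \eqref{Fdef} are independent, and the term indexed by $(i,g)$ has second moment $(h/g)\ee(Z_g(i,k)-Z'_{2g}(i,k))^2$. So by Lemma~\ref{rough},
\begin{align*}
n\Var F(k)&\le 4e_h(k)+8\sum_{g<h}\frac hg\bigl(e_g(k)+e_{2g}(k)\bigr)\\
&=\tO\biggl(\sum_{g\le h}\frac hq\Bigl(\frac gq\Bigr)^{\theta}\biggr)=\tO(s^{-1-\theta}).
\end{align*}

To compute $F$, draw the $\xi_{i,g}$ first, and generate only those functions whose coefficient is nonzero. Add all their jumps into one array indexed by $I$, and take its partial sums. By \eqref{avg} and $q/h\le s$, the expected time is
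\[
\tO\biggl(n+\sum_{i=1}^n\sum_{g\le h}\frac gh\Bigl(\frac{n_i}{g}+1\Bigr)\biggr)=\tO\Bigl(n+\frac{nq}{h}\Bigr)=\tO(ns).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
The sets $S(i)$ will be neighborhoods in the Semi-Yao graph of \cite{rakw14}. We give the construction in full, since we must allow ties.

For $v\in\rr^d\setminus\{0\}$, let $\nu$ be the first coordinate with $|v_\nu|=\|v\|_\infty$. Classify $v$ by $\nu$, the sign of $v_\nu$, and the integers $\lfloor dv_b/|v_\nu|\rfloor$ for $b\ne\nu$. This partitions $\rr^d\setminus\{0\}$ into at most $\gamma_d$ cones. Each cone $\Gamma$ is defined by at most $4d$ inequalities of the form $\lambda(v)>0$ or $\lambda(v)\ge0$, with $\lambda$ linear. Let $\bm\lambda_\Gamma$ be the vector of these linear forms. On $\Gamma$, the norm $\|v\|_\infty$ agrees with a linear form $\ell_\Gamma(v)=\pm v_\nu$. We claim that
\begin{equation}\label{cone}
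u,v\in\Gamma,\quad \ell_\Gamma(u)\le\ell_\Gamma(v)\quad\Longrightarrow\quad\|v-u\|<\|v\|.
\end{equation}
Write $u=\alpha u'$ and $v=\beta v'$, where $\|u'\|_\infty=\|v'\|_\infty=1$ and $0<\alpha\le\beta$. The coordinates of $u'$ and $v'$ differ by less than $1/d$, so $\|v'-u'\|<1\le\|v'\|$. Therefore
\[
\|v-u\|\le(\beta-\alpha)\|v'\|+\alpha\|v'-u'\|<\beta\|v'\|,
\]
which is \eqref{cone}.

Sort the indices by $\ell_\Gamma(\bx_i)$, breaking ties arbitrarily, and let $r_\Gamma(i)$ be the rank of $i$. Let $t_\Gamma(j)$ be the $2q$-th smallest element of $\{r_\Gamma(i):\bx_i-\bx_j\in\Gamma\}$, or $n$ if this set has fewer than $2q$ elements. Define
\[
S_\Gamma(i):=\{j:\bx_i-\bx_j\in\Gamma,\ r_\Gamma(i)\le t_\Gamma(j)\},\qquad S(i):=\bigcup_\Gamma S_\Gamma(i).
\]
The union is disjoint and omits $i$. For each $\Gamma$, an index $j$ lies in $S_\Gamma(i)$ for at most $2q$ values of $i$. This proves (ii).

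Suppose that $j\ne i$ and $j\notin S(i)$, and let $\Gamma$ contain $\bx_i-\bx_j$. Then $r_\Gamma(i)>t_\Gamma(j)$. Hence there are $2q$ indices $l\ne i$ with $\bx_l-\bx_j\in\Gamma$ and $\ell_\Gamma(\bx_l-\bx_j)\le\ell_\Gamma(\bx_i-\bx_j)$. By \eqref{cone}, each satisfies $\|\bx_i-\bx_l\|<\|\bx_i-\bx_j\|$. So $j\notin N_k(i)$ for $k\in I$, which proves (i).

For the computation we use range trees \cite[Chapter 5]{bcko08}. Given $n$ points in a space of fixed dimension, one can list in time $\tO(n)$ a family of \emph{canonical} index sets, of total size $\tO(n)$, with the following property. For any product of intervals, the indices of the points lying in it form a disjoint union of $\tO(1)$ canonical sets, and these sets can be identified in time $\tO(1)$. In particular, the points can be counted in time $\tO(1)$.

For each $\Gamma$, build a range tree on the points $(\bm\lambda_\Gamma(\bx_i),r_\Gamma(i))$. For given $j$ and $t$, the conditions $\bx_i-\bx_j\in\Gamma$ and $r_\Gamma(i)\le t$ describe a product of intervals. Thus binary search on $t$ finds $t_\Gamma(j)$ in time $\tO(1)$. Next build a range tree on the points $(\bm\lambda_\Gamma(\bx_j),t_\Gamma(j))$. For given $i$, the conditions defining $S_\Gamma(i)$ again describe a product of intervals. Let $\cV$ consist of the canonical sets of these second trees, and let $\cV(i)$ consist of those that make up the sets $S_\Gamma(i)$.
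\end{proof}

\begin{proof}[Proof of Lemma \ref{rough}]
Say that a set \emph{splits} another if it contains some but not all of its elements. In the preprocessing we apply Lemma~\ref{cover}. Then, for each $V\in\cV$ and each $g$, we partition $V$ into at most $|V|/g+1$ cells of size at most $2g$, in such a way that for all $i\notin V$ and all $l$,
\begin{equation}\label{split}
N_l(i)\text{ splits at most }\gamma_d(|V|/g+1)^{1-\theta}\text{ cells of }V.
\end{equation}
We use singletons if $g=1$, and a single cell if $g\ge|V|$. If $\theta=0$, any division into blocks of size $g$, with one smaller block if necessary, will do.

If $\theta=1/(d+1)$ and $2\le g<|V|$, we use the partition theorem of Matou\v{s}ek \cite{m92}. It states that a set $V$ of points in $\rr^{d+1}$ can be partitioned, in time $O(|V|^{1+\eta})$, into classes of size between $g$ and $2g$ so that, for every hyperplane, only $O((|V|/g)^{1-1/(d+1)})$ classes have points strictly on both sides. Apply it to the lifted points $(\bx_j,\|\bx_j\|^2+\tau j)$, $j\in V$. Here $\tau=0$ if there are no ties, and $\tau=1/(n+1)$ in the integer case. The affine function $(\bx,t)\mapsto t-2\langle\bx_i,\bx\rangle+\|\bx_i\|^2$ takes the value $\|\bx_j-\bx_i\|^2+\tau j$ at the $j$-th lifted point, and this value is strictly increasing along the order of $i$. So a hyperplane strictly separates the lifts of $V\cap N_l(i)$ from those of $V\setminus N_l(i)$, and \eqref{split} follows. The total time is $\tO(\sum_V|V|^{1+\eta})=\tO(n^{1+\eta})$.

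In both cases we also store, for each cell $G$, the partial sums of its responses and their total $y(G)$.

Now fix $i$ and $g$. The cells of the sets in $\cV(i)$ partition $S(i)$. There are at most $n_i/g+\Lambda$ of them, and any $N_l(i)$ splits at most
\[
\kappa_i:=\gamma_d\Lambda(n_i/g+1)^{1-\theta}
\]
of them. For $j\in S(i)$, let $\rho(j)\in\{1,\ldots,n_i\}$ be the position of $j$ within $S(i)$ under the order of $i$. Let $Y(t):=\sum_{\rho(j)\le t}y_j$. By Lemma~\ref{cover}(i), $k\le n_i$ and $\hat m_k(i)=Y(k)/k$ for all $k\in I$.

From each cell $G$, independently, draw an index $u_G$ uniformly, and draw an index $v_G$ with probability proportional to its response (arbitrarily if $y(G)=0$). For integers $0\le t\le n_i$, put
\[
\hat N(t):=\sum_G|G|\,1_{\{\rho(u_G)\le t\}},\qquad \hat Y(t):=\sum_G y(G)\,1_{\{\rho(v_G)\le t\}} .
\]
Since $\hat N(n_i)=n_i\ge k$, we may define
\[
T:=\min\{t:\hat N(t)\ge k\},\qquad M_g(i,k):=\min\bigl\{1,\hat Y(T)/\hat N(T)\bigr\}.
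\]
The algorithm does not need the positions $\rho(j)$. Indeed, $T$ is always the position of some $u_G$, so it is enough to sort the drawn indices in the order of $i$ and accumulate their weights. As a function of $k$, $M_g(i,k)$ changes only when $k$ passes a value of $\hat N$. All its steps are therefore found in time $\tO(n_i/g+1)$.

To bound the error, let
\[
D:=\max_{0\le t\le n_i}\max\bigl\{|\hat N(t)-t|,\ |\hat Y(t)-Y(t)|\bigr\}.
\]
We have $\ee\hat N(t)=t$ and $\ee\hat Y(t)=Y(t)$. For $t\ge1$, the set $\{j:\rho(j)\le t\}$ equals $S(i)\cap N_l(i)$ for some $l$. The cells that it does not split contribute constants to both sums. At most $\kappa_i$ cells remain, and they contribute independent variables with values in $[0,2g]$. Hoeffding's inequality and a union bound give $\pp(D>u)\le4n\exp(-u^2/(2g^2\kappa_i))$, and hence
\begin{equation}\label{Dbound}
\ee D^2\le2g^2\kappa_i\bigl(1+\log(4n)\bigr).
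\end{equation}
Since $\hat N$ takes integer values,
\[
k\le\hat N(T)\le T+D,\qquad T-1-D\le\hat N(T-1)\le k-1 .
\]
Thus $|T-k|\le D$. It follows that $|\hat N(T)-k|\le2D$ and, because the responses lie in $[0,1]$, that $|\hat Y(T)-Y(k)|\le2D$. Hence $|\hat Y(T)-\hat N(T)\hat m_k(i)|\le4D$. Divide by $\hat N(T)\ge q$, and note that truncation at $1$ cannot increase the error. We obtain
\begin{equation}\label{Mbound}
|M_g(i,k)-\hat m_k(i)|\le4D/q .
\end{equation}
If $g=1$, then $D=0$ and the fit is exact. In general, Jensen's inequality, \eqref{avg} and $g\le q$ give $n^{-1}\sum_i\kappa_i=\tO((q/g)^{1-\theta})$. Together with \eqref{Dbound} and \eqref{Mbound}, this proves the bound on $e_g(k)$.
\end{proof}

This completes the proof of Theorem~\ref{curve}, and we no longer assume that $y_i\in[0,1]$. The next argument is the concentration proof of \cite{a19}, with the dependence on the risk retained as in \cite{Li87, ab09}.

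\begin{proof}[Proof of Theorem \ref{oracle}]
The constant $C$ may change between occurrences. Let $\bm\mu:=(m(\bx_i))_{i\le n}$ and $\bm\epsilon:=(\epsilon_i)_{i\le n}$. For fixed $k$, let $\mathbf W$ be the matrix with entries $k^{-1}1_{\{j\in N_k(i)\}}$, and put
\[
\mathbf B:=\mathbf I-\mathbf W,\qquad \mathbf Q:=\mathbf B^T\mathbf B-\mathbf I=\mathbf W^T\mathbf W-\mathbf W-\mathbf W^T .
\]
The row sums of $\mathbf W$ equal $1$, and its column sums are at most $\gamma_d$ by Lemma~\ref{cover}. So its operator norm satisfies $\|\mathbf W\|_2\le\gamma_d$. Also $\operatorname{tr}\mathbf Q=\|\mathbf W\|_{\mathrm F}^2=n/k$ and $n\MSE(k)=\|\mathbf B\bm\mu\|^2+\sigma^2n/k$. Consequently
\[
\|\mathbf Q\|_2\le C,\qquad\|\mathbf Q\|_{\mathrm F}^2+\|\mathbf B^T\mathbf B\bm\mu\|^2\le Cn\MSE(k),
\]
and
\[
nf(k)-\|\bm\epsilon\|^2-n\MSE(k)=\bigl(\bm\epsilon^T\mathbf Q\bm\epsilon-\ee[\bm\epsilon^T\mathbf Q\bm\epsilon]\bigr)+2\bm\epsilon^T\mathbf B^T\mathbf B\bm\mu .
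\]
By the Hanson--Wright inequality \cite{rv13}, the first term on the right exceeds $C(\sqrt u\,\|\mathbf Q\|_{\mathrm F}+u\|\mathbf Q\|_2)$ in absolute value with probability at most $2e^{-u}$. The second term is sub-Gaussian, and exceeds $C\sqrt u\,\|\mathbf B^T\mathbf B\bm\mu\|$ in absolute value with probability at most $2e^{-u}$. Take $u=\log(4n^2)$ and put $\zeta:=\log n/n$. With probability at least $1-1/n$, for all $k$,
\begin{equation}\label{local}
\bigl|f(k)-\|\bm\epsilon\|^2/n-\MSE(k)\bigr|\le C\bigl(\sqrt{\zeta\MSE(k)}+\zeta\bigr).
\end{equation}
By Markov's inequality, with probability at least $1-1/n$ we have $\max_i\epsilon_i^2\le K\log(2n^2)$, and then $R^2\le C\log n$. By \eqref{uniform}, with probability at least $1-1/n$ we have $f(\hat k)\le f(k^*)+2\delta R^2$.

Suppose that all three events occur, and let $\Delta:=\MSE(\hat k)-\MSE(k^*)$. Applying \eqref{local} at $\hat k$ and $k^*$ gives
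\[
\Delta\le C\bigl(\sqrt{\zeta\MSE(k^*)}+\sqrt{\zeta\Delta}+\zeta+\delta\log n\bigr).
\]
Since $C\sqrt{\zeta\Delta}\le\Delta/2+C^2\zeta/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We arrange for solutions of $a+b=c$ to make small dips in $f$, and add auxiliary points that flatten the rest of the curve. Let
\[
p:=1600N,\qquad H:=1000(U+p),\qquad\Phi:=4N+1/100 .
\]
There are $p+3N$ \emph{main} points, in four groups:
\begin{itemize}
\item left points $-2H-8a+e$ with response $e$, for $a\in P_1$ and $e=\pm1$;
\item middle points $4b+e$ with response $e$, for $b\in P_2$ and $e=\pm1$;
\item padding points $H+1,\ldots,H+p-2N$ with response $0$;
\item right points $2H+8c$ with response $0$, for $c\in P_3$.
\end{itemize}
Add the point $z=20H$ with response $0$. For each $1\le j\le6p$, add one \emph{auxiliary} point, either at $22H+j$ with response $1$ or at $18H-j$ with response $0$. This point is the $j$-th neighbor of $z$. Thus $n=7p+3N+1$. If $w(k)$ counts the ones among the first $k\le6p$ auxiliary points, then $z$ contributes $w(k)^2/k^2$ to $nf(k)$.

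We now choose $w$. Let
\[
\psi(k):=\Phi k^2-4N(k+1)^2=k^2/100-4N(2k+1).
\]
For real $k\ge p$ we have $k/20\le\sqrt{\psi(k)}\le k/10$, and the derivative of $\sqrt\psi$ lies in $(0,1/5]$. Set $w(k):=\lceil\sqrt{\psi(k)}\,\rceil$ for $p\le k\le4p$, and $w(k):=\min\{k,w(p)\}$ for $k<p$. The increments of $w$ are $0$ or $1$, and we continue with such increments so that $w(6p)=2p$. Then $w(k)=k$ for $k\le80N$, and
\begin{equation}\label{flat}
w(k)^2\ge\psi(k)\quad(k\le4p),\qquad w(k)^2\le\psi(k)+\frac k5+1\quad(p\le k\le4p).
\end{equation}
For $k<p$, the first bound holds because $\psi(k)\le\min\{k^2,\psi(p)\}$, by convexity of $\psi$.

On the line, the window $\{i\}\cup N_k(i)$ consists of consecutive design points. Let $\chi_i(k)$ be the sum of its responses, so that the residual at $i$ is $((k+1)y_i-\chi_i(k))/k$. Let $i$ be a main point and $k\le4p$. The window cannot reach past the $4p$ auxiliary zeros, and the nonzero main responses alternate in sign. Hence $|\chi_i(k)|\le1$. In particular, the residual has absolute value at least $1$ if $y_i\neq0$. The main points contribute to $nf(k)$ exactly
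\begin{equation}\label{mainpart}
\frac{1}{k^2}\Bigl(4N(k+1)^2-2(k+1)X(k)+\sum_{i\text{ main}}\chi_i(k)^2\Bigr),
\end{equation}
where $X(k):=\sum_{i\text{ main}}y_i\chi_i(k)$.

We compute $X(k)$ for $2N-1\le k\le4p$. All left points have the same window, so together they contribute $0$. The first $2N-1$ neighbors of a middle point complete the middle group. The padding comes next, up to rank $p-1$, followed by the $3N$ left and right points and then the auxiliary zeros. The distance from $4b+e$ to $-2H-8a+e'$, minus its distance to $2H+8c$, is
\[
8(a+b-c)+2e-e' .
\]
This has the sign of $a+b-c$ if that is nonzero, and the sign of $e$ otherwise. So the twins $4b-1$ and $4b+1$ list the points outside the middle group in the same order, with one exception for each solution $(a,b,c)$. There, three consecutive ranks $k_0-1,k_0,k_0+1$ carry the responses $(1,-1,0)$ for $4b-1$, and $(0,1,-1)$ for $4b+1$. Each solution therefore contributes $-1$ to $X(k_0-1)$ and $+1$ to $X(k_0)$, for some $k_0$ with $p<k_0<p+3N$. All other contributions to $X$ cancel between twins.

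Suppose that there is no solution. If $k<2N-1$, the main points contribute at least $4N$ to $nf(k)$, and $z$ contributes $1$. If $2N-1\le k\le4p$, then $X(k)=0$, so \eqref{flat} and \eqref{mainpart} give $nf(k)\ge\Phi$. If $k>4p$, the responses of the neighbors of an auxiliary one sum to at most $2p$. Each of these $2p$ points then has residual at least $1/2$, so $nf(k)\ge p/2$. In every case $nf(k)\ge\Phi$.

Suppose that there is a solution, and take the largest $k_0$ that occurs. Then $X(k_0)\ge1$. Since $k_0<2p$, each auxiliary point has all its neighbors in its own cluster, and so has residual $0$. By \eqref{flat} and \eqref{mainpart},
\[
nf(k_0)\le\Phi+\frac{(k_0/5+1)+(p+3N)-2(k_0+1)}{k_0^2}\le\Phi-\frac{3}{4k_0}\le\Phi-\frac2n .
\]

Therefore, if $f(k)\le\min f+n^{-2}$, a solution exists if and only if $nf(k)<\Phi$. For one given $k$, this can be checked in time $O(n\log n)$ by sorting the design, forming partial sums of the responses, and locating each window by binary search.
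\end{proof}

\begin{thebibliography}{99}
\bibitem{ab09} Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.
\bibitem{ac20} Averyanov, Y. and Celisse, A. (2020). Minimum discrepancy principle strategy for choosing $k$ in $k$-NN regression. arXiv:2008.08718.
\bibitem{a19} Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
\bibitem{bcko08} de Berg, M., Cheong, O., van Kreveld, M. and Overmars, M. (2008). \emph{Computational Geometry: Algorithms and Applications}, 3rd ed. Springer.
\bibitem{bh18} Blum, A. and Hu, L. (2017). Active tolerant testing. arXiv:1711.00388.
\bibitem{ck95} Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} \textbf{42}, 67--90.
\bibitem{go95} Gajentaan, A. and Overmars, M. H. (1995). On a class of $O(n^2)$ problems in computational geometry. \emph{Comput. Geom.} \textbf{5}, 165--185.
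\bibitem{g08} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} \textbf{56}, 607--617.
\bibitem{gkkw02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{hk11} Har-Peled, S. and Kumar, N. (2011). Down the rabbit hole: robust proximity search and density estimation in sublinear space. arXiv:1111.2942.
\bibitem{k24} Kanagawa, M. (2024). Fast computation of leave-one-out cross-validation for $k$-NN regression. \emph{Trans. Mach. Learn. Res.} arXiv:2405.04919.
\bibitem{Li84} Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. \emph{Ann. Statist.} \textbf{12}, 230--240.
\bibitem{Li87} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} \textbf{15}, 958--975.
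\bibitem{mp18} Matheny, M. and Phillips, J. M. (2018). Practical low-dimensional halfspace range space sampling. \emph{Proc. ESA 2018}, Article 62. arXiv:1804.11307.
\bibitem{m92} Matou\v{s}ek, J. (1992). Efficient partition trees. \emph{Discrete Comput. Geom.} \textbf{8}, 315--334.
\bibitem{mc11} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} \textbf{17}, 301--315.
\bibitem{rakw14} Rahmati, Z., Abam, M. A., King, V. and Whitesides, S. (2014). Kinetic $k$-Semi-Yao graph and its applications. arXiv:1412.5697.
\bibitem{rg15} Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} \textbf{63}, 1026--1043.
\bibitem{rv13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no. 82.
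\bibitem{s77} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} \textbf{5}, 595--620.
\end{thebibliography}

\end{document}
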